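# The Best Possible Rates for Region Selection in Functional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately the null region of a functional linear model can be estimated when the predictor is as favorable as possible. The errors are Gaussian, and the predictor has a fixed, known, square-integrable law. The slope is piecewise Lipschitz and grows at least like the $p$th power of the distance from a boundary, where $p\ge1$, or $p=0$ for a jump. A series test characterizes all rates that some predictor attains. The critical rate is $(\log n/n)^{1/(2p+2)}$ for $p\ge1$ and $(\log\log n/n)^{1/2}$ for $p=0$. When the covariance eigenvalues are of order $k^{-\alpha}$, the best rate over all eigenfunctions is $n^{-1/(2p+\alpha+1)}$ for $p\ge1$, but $n^{-1/2}(\log n/\log\log n)^{\alpha/2}$ for $p=0$. The last rate is attained by an eigenbasis built from chirps. The lower bounds need no condition on the eigenfunctions, and they apply even when the rate is required only at each fixed slope.

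*Key words and phrases:* change point, chirp, functional data, ill-posedness, lower bound, optimal design, support estimate

## 1. Introduction

The functional linear model (FLM) describes a scalar response $Y$ through a weighted integral of a random curve $X$. For independent copies $(Y_i,X_i)$ of $(Y,X)$, it reads
$$Y_i=a+\int_0^1X_i(t)\beta(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n.\tag{1.1}$$
Throughout, $\varepsilon_i$ is independent of $X_i$ and normal with mean zero and variance $\sigma^2>0$. The law of $X$ is known, does not depend on $n$, and satisfies $\mathrm E\|X\|_2^2<\infty$. Region selection asks for the null region $N(\beta)$, the union of the intervals on which the slope $\beta$ vanishes. The loss of an estimate $\hat N$ is $\Delta=|\hat N\triangle N(\beta)|$, the length of the symmetric difference.

James et al. (2009), Zhou et al. (2013) and Lin et al. (2017) approached this problem by penalization, and Hall and Hooker (2016) treated an active region of the form $[0,\theta]$. Zhu et al. (2026) proved selection consistency for a Bayesian neural network method. A rate for $\Delta$ was given by Huang and Wang (2022) for their functional information criterion. They assume that $|\beta|$ grows at least like the $p$th power of the distance from each boundary, with $p\in\{0\}\cup[1,\infty)$. With the largest number of knots that they allow, their Theorem 3 gives
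$$\Delta=O_p\{n^{-1/(4p+2)+\delta}\}\quad\text{for every }\delta>0.\tag{1.2}$$
They give no lower bound. The closest lower bounds known to us concern change points in deconvolution. Neumann (1997) and Goldenshluger et al. (2006) showed that the optimal rate for locating the jump of a piecewise Lipschitz function is $n^{-2/(\alpha+3)}$ when the squared Fourier transform of the kernel decays like $|\omega|^{-\alpha}$, $\alpha>1$. Their operator is diagonal in the Fourier domain. A covariance operator can have any eigenfunctions, so these results do not say how far (1.2) can be improved.

In this paper, we answer that question by optimizing over both the estimator and the predictor. We characterize the rates that square-integrable predictors allow, and we find the best rate for polynomially decaying covariance eigenvalues. We also identify the eigenvalue sequences compatible with (1.2), completely for $p\ge1$, and apart from oscillating sequences for $p=0$. The two kinds of boundary behave very differently. For $p\ge1$, faster eigenvalue decay lowers the exponent of $n$, whatever the eigenfunctions are. For $p=0$, suitable eigenfunctions give the rate $n^{-1/2+o(1)}$ even when the eigenvalues decay exponentially.

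Section 2 describes two estimators, and Section 3 states the results. Examples follow in Section 4 and remarks in Section 5. The proofs are in the supplementary material at the end.

## 2. Methodology

### 2.1 Linear Functionals

Let $\Gamma$ be the covariance operator of $X$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $e_k$. Put $\|f\|_\Gamma^2=\langle f,\Gamma f\rangle$. The predictors that we construct are centered and Gaussian. We may then take $a=0$, because differencing disjoint pairs of observations removes the intercept and only halves the sample size.

We say that $\phi$ has *weight* $w$ if $\|f\|_\Gamma^2\ge w\langle f,\phi\rangle^2$ for all $f$. By the Riesz theorem, the closed linear span of $X$ then contains a Gaussian variable $Z_\phi(X)$ with $\mathrm E\{Z_\phi\langle X,f\rangle\}=\langle\phi,f\rangle$ and $\mathrm EZ_\phi^2\le1/w$. Hence
$$\hat\beta[\phi]=\frac1n\sum_{i=1}^nY_iZ_\phi(X_i)\quad\text{satisfies}\quad \mathrm E\big(\hat\beta[\phi]-\langle\beta,\phi\rangle\big)^2\le\frac{3\lambda_1\|\beta\|_2^2+\sigma^2}{nw}.\tag{2.1}$$
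For complex $\phi$, we estimate the real and imaginary parts of $\int\beta\phi$ separately.

### 2.2 The Dyadic Search

A cell of level $j$ is a dyadic subinterval of $[0,1]$ of length $2^{-j}$. Let $P_j$ be the projection onto the functions that are constant on these cells. The search has tuning parameters $\ell$, $c$ and $j_0\le J$. A cell $I$ of level $j$ is *quiet* if
$$\big|\hat\beta[2^j1_I]\big|\le t_j:=c\,2^{-jp}/(4p+4),$$
and *loud* otherwise.

**Step 1** Take the maximal runs of quiet cells of level $j_0$ whose length is at least $\ell/2$. They are the initial null intervals.

**Step 2** Let $x_{j_0}<1$ be the right end of such a run. Given $x_j$, examine the four cells of level $j+1$ in $[x_j-2^{-j},x_j+2^{-j}]$. Let $x_{j+1}$ be the left end of the leftmost loud one, or $x_j+2^{-j}$ if all are quiet. Cells outside $[0,1]$ count as quiet. Treat left ends of runs symmetrically.

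**Step 3** Return the union of the intervals with the refined ends $x_J$.

### 2.3 The Chirp Refinement

Let $\rho\ge3$, $\rho^2\le S\le\rho^3$, and let $K\ge8$ be an integer. Put $M=S\log\rho\in[\rho^2,\rho^4]$. For $\nu\in\mathbb Z$, define
$$\omega_\nu(t)=\rho^{\nu+St},\qquad F_\nu(t)=\frac{e^{\mathrm i\omega_\nu(t)/M}}{\omega_\nu(t)},\qquad \phi_\nu(t)=F_\nu'(t)\,1\{\rho^4\le\omega_\nu(t)\le\rho^K\}.$$
Thus $\phi_\nu$ oscillates with the exponentially growing frequency $\omega_\nu(t)$. Since $F_\nu'=(\mathrm i-M/\omega_\nu)e^{\mathrm i\omega_\nu/M}$, we have $|\phi_\nu|^2\le2$.

Let $\mathcal D(\rho,S,K)$ consist of the nonzero real and imaginary parts of $\phi_\nu(t)$ and $\phi_\nu(1-t)$ on $[0,1]$. It has at most $4(S+K)$ members. Each has squared norm at most $2$, and the squared norms sum to at most $4K$.

Suppose that $\beta$ vanishes to the left of $\theta$ and jumps at $\theta$. Then $\int\beta\phi_\nu$ is close to $-\beta(\theta+)F_\nu(\theta)$, because the slow part of the chirp meets a zero slope and the fast part averages out. The phase of this integral therefore locates $\theta$. Given a pilot estimate $x_0$ and a target accuracy $\tau$, we proceed as follows.

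**Step 1** Choose $\nu$ with $\rho^5\le\omega_\nu(x_0)<\rho^6$. Put $\Omega_m=\omega_{\nu+m-1}(x_0)$ and $\Phi_m=\omega_{\nu+m-1}/M$. Let $\bar m$ be the largest $m$ with $\Omega_m\le1/\tau$.

**Step 2** For $m=1,\dots,\bar m$, define $x_m$ by
$$\Phi_m(x_m)\equiv\arg\hat\beta[\phi_{\nu+m-1}]\pmod\pi,\qquad-\tfrac\pi2\le\Phi_m(x_m)-\Phi_m(x_{m-1})<\tfrac\pi2.$$

**Step 3** Return $\hat\theta=x_{\bar m}$.

The reflected chirps handle a boundary whose null side is on the right. Reading a jump from the phase of an oscillatory integral is a known device; see Batenkov and Yomdin (2012). Step 2 is the multi-frequency unwrapping used in phase estimation; see Kimmel et al. (2015). The role of the chirps is to make the bias of each phase so small that the frequency can be multiplied by a growing factor $\rho$ at every step.

## 3. Theoretical Properties

Fix $p\in\{0\}\cup[1,\infty)$. For $L,c>0$ and $0<\ell<1$, the class $\mathcal B_p(L,\ell,c)$ consists of the slopes satisfying the following conditions.

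**(B1)** The domain is divided into intervals of length at least $\ell$, alternately null and active. On a null interval, $\beta=0$. On an active interval, $\beta$ is $L$-Lipschitz, is bounded by $L$ in absolute value, and has finitely many zeros.

**(B2)** If $\theta$ is a boundary between a null and an active interval, then $|\beta(t)|\ge c|t-\theta|^p$ for $t$ in that active interval with $0<|t-\theta|<\ell$.

**(B3)** On each subinterval of length $\ell/2$ of an active interval, $\sup|\beta|\ge c$.

These are quantitative forms of assumptions (A1), (A8) and (A10) of Huang and Wang (2022). Every slope satisfying those assumptions lies in one of our classes. The number of intervals and the signs of $\beta$ are unknown.

We do not use their assumption (A2), which asks the smallest eigenvalue of $n^{-1}\boldsymbol Z^T\boldsymbol Z$ to be of order $P^{-1}$. Here $z_{ij}=\int X_iB_j$, and the $B_j$ are the B-splines on $P$ equal subintervals. The $B_j$ are nonnegative, sum to one, and have integrals at most $1/P$. The Cauchy–Schwarz inequality gives $\sum_jz_{ij}^2\le\|X_i\|_2^2/P$, so the smallest eigenvalue is $O_p(P^{-2})$. Thus no fixed square-integrable predictor satisfies (A2) as $P\to\infty$. We ask instead which predictors permit the conclusion (1.2), or a better one.

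Below, $C$ denotes constants that may depend on the class, the predictor and $\sigma$. The first two lemmas describe the estimators, uniformly over $\beta\in\mathcal B_p(L,\ell,c)$. We fix $j_0$ with $2^{-j_0}\le\min\{\ell/8,c/(2L)\}$.

**Lemma 1.** *Let $X$ be Gaussian with $\Gamma\succeq\mu P_J$, where $J\ge j_0$, and put $v_j=2^{(2p+1)j}/(n\mu)$. With probability at least $1-Cv_J$, the dyadic search finds the correct number of null intervals and locates all their ends within $2^{-J}$. If $p\ge1$, then also $\mathrm E\Delta\le C2^{-J}(1+v_J)$.*

**Lemma 2.** *Let $p=0$, let $X$ be Gaussian, and let every member of $\mathcal D(\rho,S,K)$ have weight $w$. Suppose that $K\le\ell S$, that $\rho^6\le1/\tau\le\rho^{K-2}$, and that $\rho$ exceeds a constant depending on the class. For each boundary $\theta$, there is a random variable $V\ge0$ with $\mathrm EV\le C/(nw)$ such that every pilot with $|x_0-\theta|\le\rho^{-7}$ gives*
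$$|\hat\theta-\theta|\le C(\tau+V/\tau).$$

The variable $V$ does not depend on the pilot, so the same data can be used at all stages.

Let $r_n>0$ tend to zero. A predictor *attains* $r_n$ if, for each class, some sequence of estimators has $\Delta=O_p(r_n)$ at every fixed slope in the class and every intercept. It attains $r_n$ *uniformly* if, for each class, some sequence of estimators has $\sup_{a,\beta}\mathrm E\Delta=O(r_n)$. Our lower bounds exclude the weaker property, and our constructions have the stronger one.

For $m\ge1$, let
$$T_m=\begin{cases}\{n:2^m\le n<2^{m+1}\},&p\ge1,\\ \{n:2^{2^m}\le n<2^{2^{m+1}}\},&p=0.\end{cases}$$

**Theorem 1.** *The following statements are equivalent.*

*(a) Some square-integrable predictor attains $r_n$.*

*(b) Some square-integrable Gaussian predictor attains $r_n$ uniformly.*

*(c) $\displaystyle\sum_{m\ge1}\max_{n\in T_m}\frac1{nr_n^{2p+2}}<\infty$.*

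For $p\ge1$, the rate $\{(\log n)^\gamma/n\}^{1/(2p+2)}$ is therefore attainable exactly when $\gamma>1$. The exponent $1/(4p+2)$ in (1.2) can be raised to $1/(2p+2)$, and no further. For $p=0$, the rate $\{(\log\log n)^\gamma/n\}^{1/2}$ is attainable exactly when $\gamma>1$. In particular, no predictor attains $n^{-1/2}$.

Next we prescribe the eigenvalues. By a *spectrum* we mean a positive, nonincreasing, summable sequence. For $\alpha>1$, put
$$r_n^*=\begin{cases}n^{-1/(2p+\alpha+1)},&p\ge1,\\ n^{-1/2}(\log n/\log\log n)^{\alpha/2},&p=0.\end{cases}$$

**Theorem 2.** *Let $(\lambda_k)$ be a spectrum with $\lambda_k\asymp k^{-\alpha}$.*

*(a) Some Gaussian predictor with exactly these eigenvalues attains $r_n^*$ uniformly.*

*(b) No predictor with these eigenvalues attains a rate $r_n=o(r_n^*)$. If $p\ge1$, every attained rate satisfies $\liminf r_n/r_n^*>0$.*

Part (b) does not require the predictor to be Gaussian, or its eigenfunctions to be related to any smoothness scale. In part (a), the Haar basis serves for $p\ge1$. For $p=0$, a single basis built from chirps serves for all $\alpha$ and all classes.

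The last theorem returns to (1.2). We say that a predictor *permits* (1.2) if it attains $n^{-1/(4p+2)+\delta}$ for every sufficiently small $\delta>0$.

**Theorem 3.** *Let $(\lambda_k)$ be a spectrum.*

*(a) For $p\ge1$, some predictor with these eigenvalues permits (1.2) if and only if*
$$\limsup_{k\to\infty}\frac{\log(1/\lambda_k)}{\log k}\le2p+1.$$

*(b) For $p=0$, some predictor with these eigenvalues permits (1.2) if $\log(1/\lambda_k)/(k\log k)\to0$. None does if this ratio has a positive lower limit.*

## 4. Examples

**Case I: Brownian motion.** Here $\lambda_k\asymp k^{-2}$. For $p=0$, every rate attained by Brownian motion is at least a constant times $n^{-2/5}$; see Section S4. Hence Brownian motion does not permit (1.2). By Theorem 2, another Gaussian predictor with the same eigenvalues attains $n^{-1/2}\log n/\log\log n$, and this order is the best possible. For $p=1$, the best rate with these eigenvalues is $n^{-1/5}$, compared with $n^{-1/6+\delta}$ in (1.2).

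**Case II: exponential decay.** Let $\lambda_k=e^{-k}$. For $p\ge1$, the right side of (S.2) below is $O(\log^2n)$. Every attained rate is then at least a constant times $(\log n)^{-2}$, whatever the eigenfunctions. For $p=0$, Theorem 3 provides eigenfunctions that attain $n^{-1/2+\delta}$ for all small $\delta>0$.

## 5. Concluding Remarks

For boundaries of order $p\ge1$, eigenvalue decay alone limits the exponent of the rate of region selection. For jumps, polynomial decay need cost only a logarithmic factor, whose exact order is given by Theorem 2.

The lower bounds apply to all estimators, including any information criterion. The upper bounds concern constructed predictors, and the estimators use the covariance and the class constants. They are therefore most relevant when the input curves can be designed. We do not claim that the criterion of Huang and Wang (2022) reaches these rates. Theorem 3(b) does not cover spectra for which the ratio has lower limit zero and a positive upper limit.

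## Supplementary Materials

### S1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $m_I$ be the mean of $\beta$ on a cell $I$ of level $j$. Call $I$ *accurate* if $|\hat\beta[2^j1_I]-m_I|<t_j$. For $j\le J$, the function $2^j1_I$ has weight $\mu2^{-j}$. By (2.1) and Chebyshev's inequality, $I$ is inaccurate with probability at most $Cv_j$.

An accurate cell inside a null interval is quiet. An accurate cell inside an active interval and within distance $\ell$ of one of its boundaries is loud. Indeed, $\beta$ has constant sign there, and (B2) gives $|m_I|\ge4t_j$.

Suppose that all cells of level $j_0$ are accurate. Each null interval then produces one maximal quiet run, whose ends are correct within $2^{-j_0}$ and whose length is at least $3\ell/4$. Any other quiet run lies in an active interval, and on it $\sup|\beta|<2t_{j_0}+L2^{-j_0}\le c$. By (B3), that run is shorter than $\ell/2$. So Step 1 succeeds, except with probability $Cv_{j_0}$.

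Now suppose that $|x_j-\theta|\le2^{-j}$ and that the four cells examined are accurate. Those to the left of $\theta$ are quiet, and those to the right are loud. Hence $|x_{j+1}-\theta|\le2^{-j-1}$. The four cells belong to a deterministic set of at most eight cells near $\theta$. Thus a first failure at level $j$ has probability at most $Cv_j$, and it leaves a final error of at most $6\cdot2^{-j}$.

There are at most $1/\ell$ boundaries. The claims follow from $\sum_{j\le J}v_j\le2v_J$ and, when $p\ge1$, from $\sum_{j\le J}2^{-j}v_j\le2\cdot2^{-J}v_J$. ∎

*Proof of Lemma 2.* Let the null side of $\theta$ be on the left. On the interval $|t-x_0|\le8\rho^{-5}$, we have $\Omega_m/2\le\Phi_m'(t)\le2\Omega_m$ for large $\rho$, because $M\le\rho^4$. By induction, all $x_m$ lie in this interval and
$$|x_m-x_{m-1}|\le\pi/\Omega_m.\tag{S.1}$$

Fix $m\le\bar m$ and drop the subscript $\nu+m-1$. The support of $\phi$ contains $\theta$ and is shorter than $\ell$. If $b$ is its right end, integration by parts gives
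$$\int\beta\phi=-\beta(\theta+)F(\theta)+\beta(b)F(b)-\int_\theta^b\beta'F.$$
Here $|F(b)|=\rho^{-K}\le2\rho^{-2}|F(\theta)|$ and $\int_\theta^b|F|\le|F(\theta)|/M$. Write $\xi_{(m)}=\hat\beta[\phi]-\int\beta\phi$. Since $|\beta(\theta+)|\ge c$,
$$\hat\beta[\phi]=-\beta(\theta+)F(\theta)(1+\zeta),\qquad|\zeta|\le C(\rho^{-2}+\Omega_m|\xi_{(m)}|).$$
Consequently $\arg\hat\beta[\phi]\equiv\Phi_m(\theta)+\epsilon_m\pmod\pi$, with $|\epsilon_m|\le\pi|\zeta|$.

Put $d_m=|x_m-\theta|$. Suppose that $d_{m-1}\le\pi/(8\Omega_m)$, which holds for $m=1$. Then $|\Phi_m(x_{m-1})-\Phi_m(\theta)|\le\pi/4$. If $|\epsilon_m|<\pi/4$, Step 2 gives $\Phi_m(x_m)=\Phi_m(\theta)+\epsilon_m$. Otherwise it gives $|\Phi_m(x_m)-\Phi_m(\theta)|\le3\pi/4\le3|\epsilon_m|$. In both cases,
$$d_m\le C_1(\rho^{-2}/\Omega_m+|\xi_{(m)}|),$$
where $C_1$ depends only on the class.

If the supposition holds for all $m\le\bar m$, then $d_{\bar m}\le C(\tau+|\xi_{(\bar m)}|^2/\tau)$, since $\rho\Omega_{\bar m}>1/\tau$. Otherwise, let $m<\bar m$ be the first index with $d_m>\pi/(8\Omega_{m+1})$. For $\rho\ge16C_1/\pi$, the last display gives $d_m\le2C_1|\xi_{(m)}|$. By (S.1),
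$$d_{\bar m}\le d_m+2\pi/\Omega_{m+1}\le17d_m\le C\Omega_{m+1}d_m^2\le C\Omega_{m+1}|\xi_{(m)}|^2.$$
Both cases are covered by
$$V=\sum_{\nu:\ \rho^4\le\omega_\nu(\theta)\le2/\tau}\min\{1,\tau\rho\,\omega_\nu(\theta)\}\,\Big|\hat\beta[\phi_\nu]-\int\beta\phi_\nu\Big|^2.$$
The coefficients are deterministic and sum to at most $3$, so (2.1) bounds $\mathrm EV$. ∎

### S2. The Upper Bounds

**Theorem 1, (c) implies (b).** Denote the $m$th term of the series by $q_m$.

For $p\ge1$, let $J_m$ be the least nonnegative integer with $2^{-J_m}\le\min_{T_m}r_n$. Take $\Gamma=\sum_mq_m2^{-J_m}P_{J_m}$, whose trace $\sum q_m$ is finite. For large $m$ and $n\in T_m$, apply Lemma 1 with $J=J_m$ and $\mu=q_m2^{-J}$. Then $v_J=2^{(2p+2)J}/(nq_m)\le2^{2p+3}$, so $\mathrm E\Delta\le Cr_n$.

For $p=0$, put $w_m=q_m+2^{-m}$, $\rho_m=2^{2^m/50}$ and $\mathcal D_m=\mathcal D(\rho_m,\rho_m^2,60)$. Take
$$\Gamma=\sum_{j\ge0}4^{-j}P_j+\sum_{m\ge7}w_m\sum_{\phi\in\mathcal D_m}\phi\otimes\phi.$$
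Its trace is at most $2+240\sum w_m$. Let $m$ be large and $n\in T_m$, so that $\rho_m^{50}\le n<\rho_m^{100}$. Lemma 1 with $\rho_m^7\le2^J<2\rho_m^7$ supplies pilots, except with probability $C\rho_m^{21}/n\le Cn^{-1/2}$.

The choice $\tau=(nw_m)^{-1/2}\le r_n$ satisfies $\rho_m^6\le1/\tau\le\rho_m^{58}$. Lemma 2 gives $\mathrm E\Delta\le C(\tau+n^{-1/2})\le Cr_n$. This proves (b), which clearly implies (a).

**Theorems 2 and 3 for $p\ge1$.** Take the Haar functions, in their usual order, as eigenfunctions. Then $\Gamma\succeq\lambda_{2^J}P_J$. If $\lambda_k\ge k^{-\alpha}/C$, Lemma 1 with $2^J\asymp n^{1/(2p+\alpha+1)}$ gives $\mathrm E\Delta\le Cn^{-1/(2p+\alpha+1)}$. This proves Theorem 2(a). Under the condition in Theorem 3(a), it applies for every $\alpha>2p+1$, which proves sufficiency there.

**Theorems 2 and 3 for $p=0$.** For integers $m\ge2$ and $1\le b\le2^m$, let $\mathcal D_{m,b}=\mathcal D(2^m,b4^m,4^m)$. This family has at most $8b4^m$ members. Let $\mathcal V_s$ be spanned by the range of $P_s$ and all $\mathcal D_{m,b}$ with $2m+b\le s$. Then
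$$\dim\mathcal V_s\le2^s+\tfrac{32}3\,2^s\sum_{b\ge1}b2^{-b}\le23\cdot2^s.$$
These spaces increase and have dense union. As eigenfunctions, take an orthonormal basis whose initial segments span them. Then $\Gamma\succeq\lambda_{23\cdot2^s}P_s$, and the members of $\mathcal D_{m,b}$ have weight $\lambda_{23\cdot2^s}/2$ whenever $2m+b\le s$.

Fix a class and put $b=\lceil1/\ell\rceil$. Let $m_0$ be a large constant, and let $m_1$ be the least $m$ with $2^{m(4^m-2)}\ge n$. Put
$$k_n=23\cdot2^b4^{m_1}\asymp\log n/\log\log n,\qquad\tau_n=(n\lambda_{k_n}/2)^{-1/2}.$$
If $\log(1/\lambda_k)=o(k\log k)$, then $\tau_n=n^{-1/2+o(1)}$.

Lemma 1 with $J=7m_0$ gives pilots for $\mathcal D_{m_0,b}$, except with probability $C/n$. For $m=m_0,\dots,m_1-1$, apply Lemma 2 to $\mathcal D_{m,b}$ with $\tau=2^{-8m}$. By Markov's inequality, $V\le\tau^2$ except with probability $C2^{16m}\tau_n^2$. The error is then at most $C2^{-8m}\le2^{-7(m+1)}$, so the output is a pilot for the next family.

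Finally, apply Lemma 2 to $\mathcal D_{m_1,b}$ with $\tau=\tau_n$. For large $n$, we obtain
$$\mathrm E\Delta\le C(\tau_n+2^{16m_1}\tau_n^2+n^{-1})\le C\tau_n.$$
This proves Theorem 2(a) and the first claim of Theorem 3(b).

### S3. Two Tools for the Lower Bounds

From now on the predictor is arbitrary. We restrict to $a=-\langle\mathrm EX,\beta\rangle$, so $X$ may be taken to be centered. The Kullback–Leibler divergence between the laws of the sample under $\beta$ and $\beta'$ is $n\|\beta-\beta'\|_\Gamma^2/(2\sigma^2)$.

Given an interval $W$, call $g$ *admissible of width $h$* in the following cases.

* For $p\ge1$: $g=\psi_h(\cdot-\theta)-\sum_{i=1}^Ix_i\psi_h(\cdot-\theta-ih)$. Here $\psi_h(t)=\{\min(t,2h-t)\}_+^p$, $I\ge0$, $|x_i|\le1/4$, and $[\theta,\theta+(I+2)h]\subset W$.
* For $p=0$: $g=1_{(\theta,\theta+h]}-u$. Here $[\theta,\theta+h]\subset W$, and $u$ is $1$-Lipschitz on $\mathbb R$ with support in $W\cap[\theta+h,\infty)$.

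Such a function moves a boundary by $h$ and makes a compensating change on the active side only. The next lemma uses the usual Baire category passage from pointwise to locally uniform bounds.

**Lemma 3.** *If $X$ attains $r_n$, there are an interval $W=[s,s+\eta]\subset[1/4,1/2]$, with $\eta>0$, and a constant $B$ such that*
$$n\|g\|_\Gamma^2\ge\sigma^2/4$$
*for all $n$ and all admissible $g$ of width $h>Br_n$.*

*Proof.* Put $L_0=5p+5$ and $0^0=1$. Let $\mathcal F$ consist of the $L_0$-Lipschitz functions on $[0,\infty)$ with $f(0)=2\cdot0^p$ and $\min(t,1)^p\le f(t)\le L_0$. It is complete in the supremum norm. For $(\theta,f)\in[1/4,1/2]\times\mathcal F$, the slope $\beta_{\theta,f}(t)=f(t-\theta)1\{t>\theta\}$ belongs to $\mathcal B_p(L_0,1/4,8^{-p})$.

Take estimators attaining $r_n$ on this class. The sets
$$\{(\theta,f):\ \mathrm P(\Delta>B_1r_n)\le1/4\text{ for all }n\},\qquad B_1=1,2,\dots,$$
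cover the product space. They are closed, since convergence of $(\theta,f)$ implies convergence of the null region and, for fixed $n$, of the sample law in total variation. By Baire's theorem, one of them contains $W\times\{f\in\mathcal F:\|f-f_*\|_\infty\le3L_0\eta\}$ for some $f_*\in\mathcal F$ and some $W=[s,s+\eta]$.

Let $f_0(t)$ be $f_*(t)$ clipped to the interval with ends $2\min(t,\eta)^p\pm L_0(t-\eta)_+$. Then $f_0\in\mathcal F$, $\|f_0-f_*\|_\infty\le L_0\eta$, and $f_0(t)=2t^p$ on $[0,\eta]$. For admissible $g$, we have
$$\beta_{\theta,f_0}-2g=\beta_{\theta+h,f_1},\qquad f_1(y)=f_0(y+h)-2g(\theta+h+y)\quad(y>0).$$

We check that $f_1$, extended continuously to zero, belongs to $\mathcal F$. When $\theta+h+y$ is to the right of $W$, we have $f_1(y)=f_0(y+h)$. Consider the remaining $y$. If $p=0$, then $f_1(y)=2+2u(\theta+h+y)$ with $|u|\le1/4$ and $u(\theta+h)=0$. If $p\ge1$, then $(h+y)^p-\psi_h(h+y)\ge y^p$. At most two further terms of $g$ are nonzero, and each is at most $y^p/4$ in absolute value. Hence $f_1(y)\ge y^p$. Also $f_1(0)=0$, and the Lipschitz constant on this range is at most $5p$.

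In both cases, $f_1\in\mathcal F$ and $\|f_1-f_0\|_\infty\le2L_0\eta$. If $h>2B_1r_n$, the events $\{\Delta\le B_1r_n\}$ for the two slopes are disjoint. Their laws are thus at total variation distance at least $1/2$. Pinsker's inequality gives the claim with $B=2B_1$. ∎

For functions $g_1,\dots,g_K$ and $\kappa>0$, define
$$D_m=\min_{x\in\mathbb R^{m-1}}\Big\{|x|^2+\kappa\Big\|g_m-\sum_{i<m}x_ig_i\Big\|_\Gamma^2\Big\},\qquad\Lambda(y)=\sum_{k\ge1}\log(1+y\lambda_k).$$
The following determinant argument is familiar from stochastic regression (Lai and Wei, 1982) and from bounds on information gain (Srinivas et al., 2010).

**Lemma 4.** *Let $g_1,\dots,g_K$ be random functions with $\mathrm E\sum_m\langle g_m,f\rangle^2\le A\|f\|_2^2$ for all $f$. Then $\sum_m\mathrm E\log(1+D_m)\le\Lambda(A\kappa)$. If the $g_m$ are deterministic, only the first $K$ terms of $\Lambda$ are needed.*

*Proof.* Let $G=(\langle g_i,\Gamma g_j\rangle)$ and $H=\sum_m\Gamma^{1/2}g_m\otimes\Gamma^{1/2}g_m$. The numbers $1+D_m$ are the successive Schur complements of $I+\kappa G$. Hence
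$$\prod_m(1+D_m)=\det(I+\kappa G)=\det(I+\kappa H)\le\prod_k\Big(1+\kappa\lambda_k\sum_m\langle g_m,e_k\rangle^2\Big),$$
by Hadamard's inequality. Take logarithms and use Jensen's inequality. In the deterministic case, $H\preceq A\Gamma$ has rank at most $K$, and its $k$th eigenvalue is at most $A\lambda_k$. ∎

If $\lambda_k=O(k^{-\alpha})$, comparison with an integral gives $\Lambda(y)\le Cy^{1/\alpha}$ for all $y>0$.

### S4. The Lower Bounds for $p\ge1$ and the Series Test for Jumps

**A spectral inequality for $p\ge1$.** Suppose that $X$ attains $r_n$, and take $W,B$ from Lemma 3. Put $c_0=\eta/(3B)$. For an integer $1\le K\le c_0/r_n$, let $h=\eta/(K+1)>Br_n$ and
$$g_m=\psi_h(\cdot-s-(K-m)h),\qquad\kappa=n/(4\sigma^2).$$
If $|x|<1/4$, then $g_m-\sum_{i<m}x_ig_i$ is admissible. Therefore $D_m\ge1/16$ for all $m$. Functions $g_m$ of the same parity are orthogonal, so Lemma 4 applies with $A=2h^{2p+1}$. We obtain
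$$K\log\frac{17}{16}\le\sum_{k\le K}\log\big(1+CnK^{-2p-1}\lambda_k\big),\qquad1\le K\le c_0/r_n.\tag{S.2}$$

**Theorem 2(b) for $p\ge1$.** By (S.2), $K\le C(nK^{-2p-1})^{1/\alpha}$. Take $K=\lfloor c_0/r_n\rfloor$.

**Necessity in Theorem 3(a).** Fix $\epsilon>0$, and put $K=\lceil k\log^2k\rceil$ and $n=\lceil K^{4p+2+\epsilon}\rceil$. For sufficiently small $\delta$, the rate in (1.2) is $o(1/K)$, so (S.2) applies for large $k$. Its first $k$ terms sum to $O(k\log K)=o(K)$. Hence $nK^{-2p-1}\lambda_k$ is bounded away from zero, that is, $\lambda_k\ge K^{-2p-1-\epsilon}/C$. Let $k\to\infty$ and then $\epsilon\to0$.

**Theorem 1, (a) implies (c), for $p\ge1$.** Put $\bar\lambda_K=(K^{-1}\sum_{k\le K}\lambda_k^{1/2})^2$. Hardy's inequality gives $\sum_K\bar\lambda_K\le4\sum_k\lambda_k$. Let $K_m=\lfloor c_0/\min_{T_m}r_n\rfloor$. Since $\log(1+y)\le y^{1/2}$, inequality (S.2) yields
$$2^{-m}K^{2p+1}\le C\bar\lambda_K\qquad(K\le K_m).$$
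For large $m$, we have $q_m\le C2^{-m}\sum_{K\le K_m}K^{2p+1}$. Summing the geometric series in $m$ first gives
$$\sum_K\ \sum_{m:K_m\ge K}2^{-m}K^{2p+1}\le C\sum_K\bar\lambda_K<\infty.$$

**Theorem 1, (a) implies (c), for $p=0$.** Let $n$ be large and $h=2Br_n$. Let $u$ be the triangle with slopes $\pm1$ on $[h,h+2h^{1/2}]$, and put $g=1_{(0,h]}-u$. Then $\int g=0$, $\|g\|_1=2h$, the support of $g$ lies in $[0,3h^{1/2}]$, and its total variation is at most $4$. Its Fourier transform therefore satisfies
$$|\tilde g(\omega)|^2\le Ch^2\min\{h\omega^2,1,(h\omega)^{-2}\}.$$
Extend $X$ by zero outside $[0,1]$. The function $f_X(\omega)=\mathrm E|\tilde X(\omega)|^2$ is integrable. The translate $g(\cdot-\theta)$ is admissible for all $\theta$ in the left half of $W$. Integrating Lemma 3 over $\theta$ and using Plancherel's identity gives
$$\frac1{nr_n^2}\le C\int\min\{h\omega^2,1,(h\omega)^{-2}\}f_X(\omega)\,d\omega.$$
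In particular, $r_n\ge n^{-1/2}/C$.

Put $n_m=2^{2^m}$ and let $n\in T_m$. If $r_n>n^{-1/4}$, then $1/(nr_n^2)\le n_m^{-1/2}$. Otherwise $n_m^{-1}/C\le h\le Cn_m^{-1/4}$. For large $m$, it follows that
$$q_m\le n_m^{-1/2}+C\int\min\{n_m^{-1/4}\omega^2,1,n_m^2\omega^{-2}\}f_X(\omega)\,d\omega.$$
The sum of the minima over $m$ is bounded uniformly in $\omega$. Indeed, at most four indices satisfy $|\omega|\le n_m\le\omega^8$, and the other terms are dominated by geometric series. Thus $\sum q_m<\infty$, and Theorem 1 is proved. ∎

For Brownian motion, $\|f\|_\Gamma^2=\int_0^1(\int_t^1f)^2dt$. The same $g$ then has $\|g(\cdot-\theta)\|_\Gamma^2\le3h^{5/2}$. Lemma 3 gives $r_n\ge n^{-2/5}/C$, as stated in Section 4.

### S5. Proof of Theorem 2(b) for $p=0$

We must hide a shift of the jump by a Lipschitz function supported to its right. The next lemma does so by placing functions at random, ordered positions and averaging over these positions. Write $\gamma=\eta/5$ and $W_0=[s+2\gamma,s+3\gamma]$. Let $\mathrm{TV}$ denote total variation on $\mathbb R$.

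**Lemma 5.** *Let $w_1,\dots,w_K$ have bounded variation and support in $[0,\gamma]$, and suppose that $\sum_m|\tilde w_m(\omega)|^2\le A$ for all $\omega$. Assume that $\Lambda\{\kappa A/(2\gamma)\}\le K/18$. Then there is an index $m$ with the following property. For all $\theta$ in a subset of $W_0$ of measure at least $2\gamma/3$, some $u$ supported in $W\cap[\theta+\gamma/(2K),\infty)$ satisfies*
$$\kappa\|w_m(\cdot-\theta)-u\|_\Gamma^2\le1,\qquad\mathrm{Lip}(u)\le\frac{4K}\gamma\sum_{i<m}\mathrm{TV}(w_i).$$

*Proof.* Put $\delta=\gamma/(2K)$. Let $\Theta$ be uniform on $[s+2\gamma,s+4\gamma]$ and $U_1,\dots,U_K$ uniform on $[0,\delta]$, all independent. Set
$$\theta_m=\Theta-2m\delta+U_m,\qquad g_m=w_m(\cdot-\theta_m).$$
All $g_m$ are supported in $W$, and $\theta_i\ge\theta_m+\delta$ for $i<m$. The density of $\theta_m$ is at most $1/(2\gamma)$, with equality on $W_0$. Given $\theta_m$, every other $\theta_i$ has density at most $1/\delta$.

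By Plancherel's identity, $\mathrm E\sum_m\langle g_m,f\rangle^2\le A\|f\|_2^2/(2\gamma)$. Lemma 4 gives $\sum_m\mathrm P(D_m>1)\le K/(18\log2)\le K/12$. Choose $m$ with $\mathrm P(D_m>1)\le1/12$. Then $\mathrm P(D_m\le1\mid\theta_m=\theta)\ge1/2$ for all $\theta\in W_0$ outside a set of measure $\gamma/3$.

For such $\theta$, let $x$ be the minimizer defining $D_m$, and put
$$u=\mathrm E\Big[\sum_{i<m}x_ig_i\ \Big|\ \theta_m=\theta,\ D_m\le1\Big].$$
The first bound follows from Jensen's inequality, and the support is as stated. Under this conditioning, $|x_i|\le1$ and $\theta_i$ has density at most $2/\delta$. Hence $u=\sum_{i<m}f_i*w_i$ with $\|f_i\|_\infty\le2/\delta$. Finally, $\mathrm{Lip}(f*w)\le\|f\|_\infty\mathrm{TV}(w)$. ∎

Suppose now that $X$ attains $r_n=o(r_n^*)$. Fix an integer $Q\ge\alpha/(\alpha-1)$ and a small $\epsilon>0$, and let $K\to\infty$. For $0\le m\le K$, put
$$\kappa=\epsilon K^\alpha,\qquad h_m=K^{-(2Q+1)(m+1)},\qquad n_m=\lfloor\sigma^2\kappa/(20h_m^2)\rfloor.$$
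Uniformly in $m$, we have $n_m\to\infty$ and $\log n_m=O(K\log K)$. Therefore $n_mr_{n_m}^2=o(K^\alpha)$, whereas $n_mh_m^2\asymp K^\alpha$. So $h_m>Br_{n_m}$ for large $K$, and Lemma 3 gives
$$\kappa\|g/h_m\|_\Gamma^2\ge5\quad\text{for every admissible }g\text{ of width }h_m.\tag{S.3}$$

Let $\chi_m=h_m^{-1}1_{(0,h_m]}$. We apply Lemma 5 twice.

First take $w_m=\chi_m-\chi_{m-1}$ for $1\le m\le K$. Since
$$|\tilde w_m(\omega)|\le C\min\{h_{m-1}|\omega|,1,(h_m|\omega|)^{-1}\},$$
we can take $A$ to be an absolute constant. The bound $\Lambda\{\kappa A/(2\gamma)\}\le C\epsilon^{1/\alpha}K$ verifies the hypothesis when $\epsilon$ is small. This gives an index $m$ and functions $u_1$.

Second, take $K^Q$ copies of $\chi_{m-1}$, with $A=K^Q$. The hypothesis holds again for small $\epsilon$, because
$$\Lambda\{\kappa K^Q/(2\gamma)\}\le C\epsilon^{1/\alpha}K^{1+Q/\alpha}\le C\epsilon^{1/\alpha}K^Q.$$
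This gives functions $u_2$.

The two subsets of $W_0$ intersect. For a common point $\theta$,
$$\kappa\|\chi_m(\cdot-\theta)-u_1-u_2\|_\Gamma^2\le4.$$
The function $u=h_m(u_1+u_2)$ has Lipschitz constant $O(K^{2Q}h_m/h_{m-1})=O(1/K)$. It is supported in $W$, to the right of $\theta+\gamma/(2K^Q)\ge\theta+h_m$. Thus $1_{(\theta,\theta+h_m]}-u$ is admissible for large $K$, which contradicts (S.3). ∎

### S6. Proof of the Second Claim of Theorem 3(b)

We have $\lambda_k\le Ck^{-bk}$ for some $b\in(0,1]$. Put $\epsilon=b/30$ and suppose that $X$ attains $r_n=n^{-1/2+\epsilon/14}$. We derive a contradiction by comparing volumes.

**Reduction to finite dimension.** For a large integer $K$ and $1\le m\le K$, put
$$R=\lceil K^{\epsilon K}\rceil,\quad\kappa=R^4,\quad H_m=K^{-3(K+m)},\quad h_m=H_m/R,\quad d=\lceil13/b\rceil K.$$
The sample size $n_m=\lfloor\sigma^2\kappa/(40H_m^2)\rfloor$ is at most $K^{13K}$. Hence $n_mr_{n_m}^2\le K^{13\epsilon K/7}=o(R^2)$, while $n_mh_m^2\asymp R^2$. By Lemma 3, $\kappa\|g/H_m\|_\Gamma^2\ge10$ for every admissible $g$ of width at least $h_m$.

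Define $\Pi f=((\kappa\lambda_k)^{1/2}\langle f,e_k\rangle)_{k\le d}\in\mathbb R^d$. Since $\|g\|_2\le1$ and $\kappa\lambda_{d+1}/H_m^2\le CK^{(4\epsilon-1)K}\le1$, these $g$ satisfy
$$|\Pi(g/H_m)|\ge3.\tag{S.4}$$

**Replacing steps by Lipschitz functions.** Divide $W$ into intervals $W_1,\dots,W_K$ of length $2\gamma$, numbered from right to left, where now $\gamma=\eta/(2K)$. Fix $m$. Let $\theta$ be uniform on the left half of $W_m$, and let $j$ be independent and uniform on $\{1,\dots,R\}$. Put
$$f_{\theta,j}=H_m^{-1}1_{(\theta,\theta+jh_m]},\qquad\mathcal U_m=\big\{\mathrm E[x(\theta,j)f_{\theta,j}]:\ |x|\le2d\big\}.$$
The set $\mathcal U_m$ is convex and symmetric. Its members are supported in $W_m$, are bounded by $2d/\gamma$, and have Lipschitz constant at most $4d/(\gamma H_m)$.

We claim that $V=\Pi f_{\theta,j}$ lies in $\Pi\mathcal U_m$ with probability at least $1/2$. This is the standard bound on total sensitivity; compare Langberg and Schulman (2010). On the span of the support of $V$, consider the norm $\|y\|=\mathrm E|\langle y,V\rangle|$. Its dual unit ball is the compact convex set $\{\mathrm E[xV]:|x|\le1\}$. Auerbach's lemma provides a basis of unit vectors $y_i$ whose coordinate functionals have norm one. The dual norm of $V$ is therefore at most $\sum_i|\langle y_i,V\rangle|$, which has mean at most $d$. Markov's inequality proves the claim.

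In particular, we can fix $\theta$ such that $\Pi f_{\theta,j}\in\Pi\mathcal U_m$ for at least $R/2$ values of $j$.

**Growth of volume.** Let $\mathcal Z_0$ be the Euclidean unit ball, and let $\mathcal Z_m=\mathcal Z_{m-1}+\Pi\mathcal U_m$. For the values of $j$ just found, the translates $\Pi f_{\theta,j}+\mathcal Z_{m-1}$ lie in $\mathcal Z_m$.

These translates are disjoint. Otherwise, for some $j<j'$ and some $u\in\mathcal U_1+\dots+\mathcal U_{m-1}$, we would have $|\Pi(f_{\theta,j'}-f_{\theta,j}-2u)|\le2$. The function $2H_mu$ is supported in $W$ to the right of $W_m$, and its Lipschitz constant is $O(K^{-3}d/\gamma)=O(1/K)$. Then $1_{(\theta+jh_m,\theta+j'h_m]}-2H_mu$ would be admissible and would violate (S.4). It follows that
$$\mathrm{vol}(\mathcal Z_K)\ge(R/2)^K\,\mathrm{vol}(\mathcal Z_0).$$

On the other hand, every $u\in\mathcal U_1+\dots+\mathcal U_K$ has $\|u\|_2\le2d/\gamma\le K^3$. So $\mathcal Z_K$ lies in the ellipsoid with semiaxes $2\max\{1,K^3(\kappa\lambda_k)^{1/2}\}$, $k\le d$. For $k>K/6$, we have $\lambda_k\le C(K/6)^{-5\epsilon K}$, and the maximum equals $1$ when $K$ is large. For the other $k$, it is at most $R^3$. Hence
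$$(R/2)^K\le2^dR^{K/2}.$$
Since $d/K$ is constant and $R\to\infty$, this is a contradiction. ∎
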